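\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\phi}{\varphi}
\newcommand{\Voc}{\mathsf{Voc}}
\newcommand{\Lab}{\mathsf{Lab}}
\newcommand{\col}{\mathsf{col}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\bbU}{\mathbb{U}}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\conv}[1]{\breve{#1}}
\newcommand{\link}[1]{\xrightarrow{#1}}
\newcommand{\step}{\triangleright}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\sat}{\Vdash}
\newcommand{\nada}{\varnothing}

\title{Interpolation for the two-way $\mu$-calculus\\ by comparing ranks}
\author{Claude}
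\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kloibhofer and Venema proved that the two-way modal $\mu$-calculus has local
Craig interpolation, for propositions and modalities, and hence Beth
definability. We give a short semantic proof of this theorem. It uses no proof
calculus, no determinization of automata and no interpolation theorem for the
one-way $\mu$-calculus. The only substantial result that we quote is the
positional determinacy of parity games.

Our interpolant records how the ordinal ranks of a winning strategy compare at
neighbouring states. Conversely, we realize such comparisons by rational
numbers on a tree, and a parity condition on lists of these numbers excludes
infinite descent. The interpolant depends only on the antecedent and the shared
vocabulary, so the same argument gives uniform interpolation.
\end{abstract}

\section{Introduction}

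\paragraph{The two-way $\mu$-calculus}
Kozen's modal $\mu$-calculus~\cite{Kozen} adds least and greatest fixpoints to
modal logic. In its two-way version every action $a$ has a converse $\conv a$,
so that a formula can follow transitions in both directions. The resulting logic
has no finite model property, but it is decidable in exponential time, as Vardi
showed~\cite{Vardi}. What makes it harder to handle than the one-way logic is
that, even on a tree, the evaluation of a formula may leave a node and come back
to it.

\paragraph{Craig interpolation and Beth definability}
Write $\phi\vDash\psi$ if $\psi$ holds at every state of every Kripke model,
finite or infinite, at which $\phi$ holds. Let $\Voc(\phi)$ consist of the
propositions and actions of $\phi$, together with the converses of these
actions. An \emph{interpolant} for $\phi\vDash\psi$ is a sentence $\theta$ with
$\phi\vDash\theta$, $\theta\vDash\psi$ and
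$\Voc(\theta)\subseteq\Voc(\phi)\cap\Voc(\psi)$. The following result is due to
Kloibhofer and Venema~\cite{KV}.

\begin{theorem}\label{thm.main}
If $\phi\vDash\psi$ for sentences $\phi,\psi$ of the two-way modal
$\mu$-calculus, then there is an interpolant. Consequently the logic has the
Beth definability property.
\end{theorem}

Their proof starts from a non-wellfounded sequent calculus in which the detours
of an evaluation are recorded by trace atoms~\cite{RV}. An extension of Safra's
determinization~\cite{Safra} turns this into a cyclic calculus with
annotations. They then develop a split version of that calculus and apply
Maehara's method to it.

\textbf{Our aim} is to prove Theorem~\ref{thm.main} without any of these steps.
The interpolant that we construct is \emph{uniform}: it depends on $\psi$ only
through the shared vocabulary (Theorem~\ref{thm.uniform}). Uniform
interpolation is among the questions raised at the end of~\cite{KV}.

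\paragraph{Our proof}
The truth of $\phi$ in a model can be witnessed by finitely many ordinal ranks
at each state. These ranks satisfy inequalities that involve only one state or
two neighbouring states. Up to order isomorphism there are finitely many such
configurations, and they give us the variables and the equations of a system
that defines the interpolant $\theta$.

Given a model of $\theta$, we unravel it into a tree and realize the
configurations by \emph{rational} numbers. The tree satisfies $\phi$ provided
that no walk through it carries an infinitely descending sequence of ranks. Two
observations take care of this.
\begin{enumerate}
\item A descending walk visits each node only finitely often, because a node
has finitely many ranks. Its last visits therefore give a descending sequence
along a single branch. This replaces the bookkeeping of detours.
\item Ranks are linearly ordered. So a descent along a branch can be tracked
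without making choices, by always moving to the largest available rank that
does not exceed the current one. A list of ranks then suffices to detect it
(Lemma~\ref{lem.lists}). This replaces determinization.
\end{enumerate}

\paragraph{Related work}
The plan of defining the models of $\phi$ up to bisimulation in a smaller
vocabulary is that of D'Agostino and Hollenberg~\cite{DH} for the one-way
logic. They rely on the automata of Janin and Walukiewicz~\cite{JW}, which our
equations resemble, and whose construction uses determinization.
French~\cite{French06,French07} transfers results on bisimulation quantifiers
from the one-way logic to the two-way logic. Benedikt and
coauthors~\cite{BCV,BBV} derive interpolation theorems for guarded and unary
negation fixpoint logics from the theorem of~\cite{DH}. Uniform interpolation
for the two-way logic may well be obtainable along those lines too. What we
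offer is a direct proof, which does not presuppose the one-way case.

Several of our tools are borrowed. The ranks are a variant of the signatures of
Streett and Emerson~\cite{SE}, and Afshari et al.~\cite{AELMV} use ordinal
annotations in proof systems for the two-way logic. Abstracting values to their
relative order is familiar from termination analysis~\cite{BenAmram} and from
temporal logic with constraints~\cite{DD}. Our lists are a form of appearance
record~\cite{GH}. They are updated in the way that Esparza et al.~\cite{EKRS}
update lists of merging runs of a limit-deterministic automaton. As far as we
know, the use of these tools to avoid both detours and determinization in an
interpolation proof is new.

\section{Preliminaries}

\subsection{Two-way modal $\mu$-calculus}

\paragraph{Syntax}
We use the language of~\cite{KV}. Each action $a$ has a converse
$\conv a\neq a$, whose converse is $a$ again. Formulas are built from $\bot$,
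$\top$, \emph{literals} $p,\overline p$ and variables $x$ by means of $\lor$,
$\land$, $\dia a$, $[a]$, $\mu x$ and $\nu x$. A \emph{sentence} has no free
variables. The negation $\overline\phi$ of a sentence is obtained by
dualization and has the same vocabulary. In general, a \emph{vocabulary} is a
set of propositions and actions that is closed under converse.

By a \emph{subformula} of a sentence we always mean a node of its syntax tree.
We say that $\alpha$ is \emph{inside} $\xi$ if it belongs to the subtree rooted
at $\xi$; this includes $\alpha=\xi$. We write $\alpha\step\beta$ if $\beta$ is
an immediate subformula of $\alpha$, or if $\alpha$ is a variable and $\beta$
is the fixpoint formula binding it. On an infinite $\step$-path there is
exactly one fixpoint formula $\xi$ such that the path visits $\xi$ infinitely
often and eventually stays inside $\xi$. We call it \emph{dominant}.

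\paragraph{Semantics}
A \emph{model} $\bbS$ consists of a set $S$ of states, a valuation of the
propositions, and relations $R_a$ on $S$ such that $R_{\conv a}$ is the
converse of $R_a$.

The \emph{evaluation game} of a sentence $\phi$ on $\bbS$ is played by
$\exists$ and $\forall$ on pairs $(\alpha,s)$ of a subformula and a state.
\begin{itemize}
\item If $\alpha$ is a literal, $\top$ or $\bot$, the match ends, and $\exists$
wins iff $\alpha$ is true at $s$.
\item From $(\dia a\beta,s)$ player $\exists$, and from $([a]\beta,s)$ player
$\forall$, moves to some $(\beta,t)$ with $sR_at$. A player who cannot move
loses.
\item Otherwise the match moves to some $(\beta,s)$ with $\alpha\step\beta$.
The choice is made by $\exists$ at a disjunction and by $\forall$ at a
conjunction.
\end{itemize}
An infinite match is won by $\exists$ iff its dominant formula is a
$\nu$-formula. We write $\bbS,s\sat\phi$ if $\exists$ has a winning strategy
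from $(\phi,s)$. This is the standard game semantics, equivalent to the
fixpoint semantics and to the game on the closure used in~\cite{KV};
see~\cite{BW}. The game is a parity game with finitely many priorities. By
positional determinacy~\cite{EJ,Zielonka}, if $\exists$ wins from a position,
then she does so with a strategy that depends only on the current position.

Let $\Sigma$ be a vocabulary. A \emph{$\Sigma$-bisimulation} is a relation
between the states of two models such that related states agree on the
propositions in $\Sigma$ and, for $a\in\Sigma$, every $a$-successor of either
state is related to some $a$-successor of the other. Strategies can be copied
along such a relation, so related states satisfy the same sentences $\psi$ with
$\Voc(\psi)\subseteq\Sigma$.

\subsection{Equation systems}

An \emph{equation system} consists of finitely many variables $x$, each with a
\emph{priority} in $\mathbb N$ and a formula $\delta_x$ that may contain these
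variables but has no fixpoint operators. Its game on a model is played like the
evaluation game, except that $(x,s)$ is followed by $(\delta_x,s)$. Player
$\exists$ wins an infinite match iff the largest priority of a variable met
infinitely often is even. The next lemma is well known~\cite{AN}; we include a
proof.

\begin{lemma}\label{lem.systems}
For each variable $x$ of an equation system there is a sentence $\theta_x$,
using only propositions and actions of the system, such that
$\bbS,s\sat\theta_x$ iff $\exists$ has a winning strategy from $(x,s)$.
\end{lemma}

\begin{proof}
Enumerate the variables as $x_1,\dots,x_m$ in order of nondecreasing priority.
Let $\eta_i$ be $\nu$ if $x_i$ has even priority, and $\mu$ otherwise. For
$B\subseteq\{1,\dots,m\}$ put $\theta(i,B):=x_i$ if $i\in B$, and otherwise
\[
\theta(i,B):=\eta_ix_i.\,\delta_{x_i}[\theta(j,B')/x_j]_{j\le m},
\]
where $B':=\{i\}\cup\{j\in B\mid j>i\}$. The recursion terminates because
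$\sum_{j\in B}2^j$ increases at each call. By induction, if $i\notin B$ then
every free variable $x_j$ of $\theta(i,B)$ has $j\in B$ and $j>i$. So
$\theta_{x_i}:=\theta(i,\nada)$ is a sentence.

In this sentence the body of a binder of $x_j$ is a copy of $\delta_{x_j}$, in
which each variable has become a binder of that variable or leads to one in a
single move. Hence the two games offer the same choices, and it remains to
compare the winners of an infinite match.

Let $j$ be largest such that binders of $x_j$ are visited infinitely often.
Consider a visit to such a binder $\xi$ after which no binder of a variable
with larger index is visited. The match never leaves $\xi$, since the free
variables of $\xi$ have larger indices. It never reaches another binder of
$x_j$ inside $\xi$, since only a binder with larger index removes $j$ from $B$.
Thus $\xi$ is dominant, and in both games $\exists$ wins iff $x_j$ has even
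priority.
\end{proof}

\section{Lists and descending sequences}

Fix $N\in\mathbb N$. A \emph{list} over a linear order is a tuple
$L=(L(1),\dots,L(N))$ of distinct elements, its \emph{entries}.

\begin{definition}
Let $L,L'$ be lists over the same order. Write $\fl y$ for the largest entry of
$L'$ that is $\le y$, if there is one. We say that $L'$ \emph{follows} $L$ if
\[
\fl{L(1)},\dots,\fl{L(N)}
\]
becomes an initial segment of $L'$ when we delete all undefined terms and all
terms that are equal to an earlier one.
\end{definition}

The values $\fl y$ depend only on the set of entries of $L'$. So, given $L$,
every set of $N$ elements can be arranged into a list that follows $L$.

\begin{definition}
The \emph{colour} $\col(L,L')$ is $0$ if $L=L'$. Otherwise, let $i$ be the
first position at which the lists differ, and put
\[
\col(L,L'):=\begin{cases}
2(N-i)+1&\text{if }L'(i)<L(i),\\
2(N-i)+2&\text{if }L'(i)>L(i).
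\end{cases}
\]
A sequence $(L_n)_{n\in\mathbb N}$ of lists is \emph{good} if the largest
colour that occurs infinitely often as $\col(L_n,L_{n+1})$ is even.
\end{definition}

In other words, a sequence is good iff either it is eventually constant, or the
entry at the first position that is not eventually constant increases
infinitely often. Goodness is not affected by discarding finitely many terms.

\begin{lemma}\label{lem.lists}
\leavevmode
\begin{enumerate}
\item Every sequence of lists of ordinals is good.
\item Let $(L_n)$ be a good sequence in which each $L_{n+1}$ follows $L_n$. If
$y_0\ge y_1\ge\cdots$ and each $y_n$ is an entry of $L_n$, then $(y_n)$ is
eventually constant.
\end{enumerate}
\end{lemma}

\begin{proof}
1) A sequence of ordinals that increases only finitely often is eventually
constant.

2) Suppose that $(y_n)$ is not eventually constant. Then neither is $(L_n)$.
Let $i$ be the first position that is not eventually constant. After discarding
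finitely many terms, the entries at the positions before $i$ are constant. If
one of these constants lies in an interval $[y_n,y_0]$, then it exceeds $y_m$
for all large $m$. So, after discarding finitely many further terms, none of
them lies in any of the intervals $[y_n,y_0]$.

Let $j_n$ be the first position at which $L_n$ has an entry in $[y_n,y_0]$. It
exists because $y_n$ is an entry, and $j_n\ge i$. Round down to the entries of
$L_{n+1}$, and consider the terms
\[
\fl{L_n(1)},\dots,\fl{L_n(j_n)}.
\]
Since $y_{n+1}\le y_n\le L_n(j_n)$, the last term is defined and lies in
$[y_{n+1},y_0]$. Deleting undefined and repeated terms leaves an initial
segment of $L_{n+1}$ that contains this value. Hence $j_{n+1}\le j_n$. If
equality holds, then no term was deleted, and so
\[
L_{n+1}(i)=\fl{L_n(i)}\le L_n(i).
\]
But equality holds for all large $n$. Thus the entry at position $i$ increases
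only finitely often, which contradicts goodness.
\end{proof}

\section{Labels}\label{sec.labels}

Fix a sentence $\phi$. Let $\Phi$ be the set of its subformulas, let
$M\subseteq\Phi$ be the set of its $\mu$-subformulas, and put
$N:=|\Phi|\cdot|M|$.

\subsection{Labels and links}

We consider triples $\ell=(\Psi,r,L)$ over a linear order, where
$\Psi\subseteq\Phi$, $L$ is a list, and $r$ maps $\Phi\times M$ to the entries
of $L$. The members of $\Psi$ are the formulas claimed to hold at a state. The
\emph{rank} $r(\alpha,\xi)$ is meant to bound how long a match starting from
$\alpha$ can keep returning to $\xi$ while staying inside it.

For $\ell$ and $\ell'=(\Psi',r',L')$ over the same order, we write
\[
(\alpha,\ell)\succ(\beta,\ell')
\]
if $\beta\in\Psi'$ and $r(\alpha,\xi)\ge r'(\beta,\xi)$ for every $\xi\in M$
such that $\alpha$ is inside $\xi$, the inequality being strict if
$\alpha=\xi$.

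\begin{definition}
A triple $\ell=(\Psi,r,L)$ is a \emph{label} if
\begin{itemize}
\item $\Psi$ contains no occurrence of $\bot$, and does not contain occurrences
of both $p$ and $\overline p$ for any $p$;
\item if $\alpha\in\Psi$ is a disjunction, then
$(\alpha,\ell)\succ(\beta,\ell)$ for some $\beta$ with $\alpha\step\beta$;
\item if $\alpha\in\Psi$ is a conjunction, a fixpoint formula or a variable,
then $(\alpha,\ell)\succ(\beta,\ell)$ for all $\beta$ with $\alpha\step\beta$.
\end{itemize}
\end{definition}

\begin{definition}
For labels $\ell,\ell'$ over the same order and an action $a$, we write
$\ell\link a\ell'$ if
\begin{itemize}
\item $([a]\beta,\ell)\succ(\beta,\ell')$ for all $[a]\beta\in\Psi$;
\item $([\conv a]\beta,\ell')\succ(\beta,\ell)$ for all
$[\conv a]\beta\in\Psi'$;
\item $L'$ follows $L$.
\end{itemize}
For $\gamma=\dia a\beta\in\Phi$ we write $\ell\link\gamma\ell'$ if
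$\ell\link a\ell'$ and $(\gamma,\ell)\succ(\beta,\ell')$. We put
$\col(\ell,\ell'):=\col(L,L')$.
\end{definition}

\subsection{Completeness and soundness}

We show that a model of $\phi$ provides labels over the ordinals, and that a
suitable tree of labels over $\Rat$ provides a model of $\phi$.

\begin{lemma}[Completeness]\label{lem.ordinal}
Let $\bbS,s\sat\phi$. There are nonempty sets $\Lab(t)$ of labels over the
ordinals, one for each state $t$, such that the following hold for every
$\ell=(\Psi,r,L)\in\Lab(t)$.
\begin{enumerate}
\item The literals in $\Psi$ are true at $t$, and $\phi\in\Psi$ if $t=s$.
\item If $tR_at'$, then $\ell\link a\ell'$ for some $\ell'\in\Lab(t')$.
\item If $\gamma=\dia a\beta\in\Psi$, then $\ell\link\gamma\ell'$ for some $t'$
with $tR_at'$ and some $\ell'\in\Lab(t')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f$ be a positional winning strategy for $\exists$ from $(\phi,s)$. Let $W$
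be the set of positions reachable from $(\phi,s)$ when she plays $f$. An
\emph{$f$-move} is a move from a position in $W$ that is consistent with $f$.

For $\xi\in M$ write $v>_\xi w$ if there is a path of $f$-moves
$v=v_0,\dots,v_m=w$, with $m\ge1$, such that the formulas of
$v_0,\dots,v_{m-1}$ are inside $\xi$ and the formula of $v_{m-1}$ is $\xi$. An
infinite $>_\xi$-chain would give a match that is consistent with $f$ and has
dominant formula $\xi$. So there is none, and we can define ordinals
\[
\rho_\xi(v):=\sup\{\rho_\xi(w)+1\mid v>_\xi w\}
\]
for all positions $v$. Consider an $f$-move from $v=(\alpha,t)$ to $v'$, with
$\alpha$ inside $\xi$. Then $v'>_\xi w$ implies $v>_\xi w$, so
$\rho_\xi(v)\ge\rho_\xi(v')$. If $\alpha=\xi$, then $v>_\xi v'$ and the
inequality is strict.

Put $\Psi_t:=\{\alpha\mid(\alpha,t)\in W\}$ and
$r_t(\alpha,\xi):=\rho_\xi(\alpha,t)$. Choose a set of exactly $N$ ordinals
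that contains the range of $r_t$. Let $\Lab(t)$ consist of the triples
$(\Psi_t,r_t,L)$ where $L$ is any arrangement of this set. We have just shown
that an $f$-move from $(\alpha,t)$ to $(\beta,t')$ gives
\begin{equation}\label{eq.move}
(\alpha,\ell)\succ(\beta,\ell')
\quad\text{for all }\ell\in\Lab(t),\ \ell'\in\Lab(t').
\end{equation}
Since $f$ is winning, the literals in $\Psi_t$ are true at $t$ and
$\bot\notin\Psi_t$. Together with~\eqref{eq.move}, this shows that the triples
are labels and that 1) holds.

For 2), choose $\ell'\in\Lab(t')$ whose list follows $L$. The conditions on
boxes hold by~\eqref{eq.move}, because $tR_at'$ and $t'R_{\conv a}t$. For 3),
do the same with the state $t'$ that $f$ chooses at $(\gamma,t)$.
\end{proof}

\begin{definition}
A \emph{certificate} is a rooted tree in which every node other than the root
is an \emph{$a$-child} of its parent for exactly one action $a$, and every node
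$u$ has a label $\ell_u=(\Psi_u,r_u,L_u)$ over $\Rat$, such that
\begin{itemize}
\item $\phi\in\Psi_u$ if $u$ is the root;
\item $\ell_u\link a\ell_v$ for every $a$-child $v$ of $u$;
\item for every $\gamma=\dia a\beta\in\Psi_u$ there is an $a$-child $v$ of $u$
with $\ell_u\link\gamma\ell_v$;
\item the lists along every infinite branch form a good sequence.
\end{itemize}
On a certificate we put $uR_av$ iff $v$ is an $a$-child of $u$ or $u$ is an
$\conv a$-child of $v$.
\end{definition}

\begin{lemma}[Soundness]\label{lem.rational}
Equip a certificate with a valuation that makes the literals in $\Psi_u$ true
at $u$, for every node $u$. Then $\phi$ holds at the root.
\end{lemma}

\begin{proof}
Starting from $\phi$ at the root, $\exists$ can ensure that every move from
$(\alpha,u)$ to $(\beta,v)$ satisfies $(\alpha,\ell_u)\succ(\beta,\ell_v)$, and
in particular $\beta\in\Psi_v$. At a disjunction or a diamond such a move is
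available to her by definition. At a conjunction, a fixpoint formula or a
variable every move has this property. So does every move from a box
$([a]\beta,u)$ to $(\beta,v)$, since either $\ell_u\link a\ell_v$ or
$\ell_v\link{\conv a}\ell_u$. Playing in this way she wins all finite matches.

Suppose that she loses an infinite match $(\alpha_n,u_n)_{n\in\mathbb N}$, with
dominant formula $\xi\in M$. From some point on the numbers
\[
y_n:=r_{u_n}(\alpha_n,\xi)
\]
never increase, and they decrease infinitely often. So each value is taken only
finitely often. As a node has finitely many ranks, each node is visited only
finitely often.

Let $b_0$ be the root. Given $b_k$, let $n_k$ be the last time at which $b_k$
is visited, and put $b_{k+1}:=u_{n_k+1}$. This is a neighbour of $b_k$, and for
$k>0$ it is not the parent $b_{k-1}$, whose last visit is over. Hence
$b_0,b_1,\dots$ is a branch, and $n_0<n_1<\cdots$. The number $y_{n_k}$ is an
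entry of $L_{b_k}$, so a tail of the sequence $(y_{n_k})_k$ contradicts
Lemma~\ref{lem.lists}(2).
\end{proof}

\section{Interpolation}

We first state the construction that we need and derive the main results from
it. Its proof closes the section.

\begin{lemma}\label{lem.main}
For every sentence $\phi$ and every vocabulary $\Sigma\subseteq\Voc(\phi)$
there is a sentence $\theta$ with $\Voc(\theta)\subseteq\Sigma$ such that
\begin{enumerate}
\item $\phi\vDash\theta$;
\item if $\bbS,s\sat\theta$, then there are $\bbT,t\sat\phi$ and a partial map
$h$ from $\bbT$ to $\bbS$, with $h(t)=s$, whose graph is a
$\Sigma$-bisimulation.
\end{enumerate}
\end{lemma}

\begin{theorem}[Uniform interpolation]\label{thm.uniform}
For every sentence $\phi$ and every vocabulary $\Sigma\subseteq\Voc(\phi)$
there is a sentence $\theta$ such that $\Voc(\theta)\subseteq\Sigma$,
$\phi\vDash\theta$, and $\theta\vDash\psi$ for all sentences $\psi$ with
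$\phi\vDash\psi$ and $\Voc(\phi)\cap\Voc(\psi)\subseteq\Sigma$.
\end{theorem}

\begin{proof}
Take $\theta$ from Lemma~\ref{lem.main}. Let $\psi$ be as stated, let
$\bbS,s\sat\theta$, and take $\bbT$, $t$ and $h$ from the lemma. We define a
model $\bbU$ on the disjoint union of the states of $\bbT$ and $\bbS$. Extend
$h$ by the identity on $\bbS$, so that it becomes surjective.

Symbols in $\Voc(\phi)$ are interpreted as in the disjoint union of the two
models. All other symbols are pulled back along $h$: a proposition holds at $u$
iff $h(u)$ is defined and it holds at $h(u)$ in $\bbS$, and $uR_bv$ iff $h(u)$
and $h(v)$ are defined and $h(u)R_bh(v)$ in $\bbS$. This respects converses,
because $\Voc(\phi)$ is closed under converse.

The inclusion of $\bbT$ in $\bbU$ is a $\Voc(\phi)$-bisimulation. So
$\bbU,t\sat\phi$, and hence $\bbU,t\sat\psi$. The graph of $h$ satisfies the
bisimulation conditions for the symbols in $\Sigma$ by the lemma, and for the
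symbols outside $\Voc(\phi)$ by construction and surjectivity. Every symbol of
$\psi$ is of one of these two kinds. Therefore $\bbS,s\sat\psi$.
\end{proof}

Taking $\Sigma=\Voc(\phi)\cap\Voc(\psi)$ gives the first part of
Theorem~\ref{thm.main}. The second part follows by the usual argument.

\begin{corollary}[Beth definability]
Let $q\neq p$ be a proposition that does not occur in the sentence $\phi$. If
$\phi\land\phi[q/p]\vDash p\leftrightarrow q$, then
$\phi\vDash p\leftrightarrow\chi$ for some sentence $\chi$ with
$\Voc(\chi)\subseteq\Voc(\phi)\setminus\{p\}$.
\end{corollary}

\begin{proof}
Let $\chi$ be an interpolant for
$\phi\land p\vDash\overline{\phi[q/p]}\lor q$. It has the required vocabulary,
and $\phi\land p\vDash\chi$. Also $\phi[q/p]\land\chi\vDash q$, and
substituting $p$ for $q$ gives $\phi\land\chi\vDash p$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.main}]
We use the labels for $\phi$ from Section~\ref{sec.labels}.

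\smallskip\noindent\emph{Types.}
Two labels, or two pairs of labels, are \emph{isomorphic} if they have the same
sets of formulas and an order isomorphism between their sets of entries carries
the ranks and lists of one to those of the other. Isomorphisms of pairs
preserve colours and the relations $\link a$ and $\link\gamma$. The isomorphism
class of $\ell$ is its \emph{type} $[\ell]$. There are finitely many types
$\tau$, each has a well-defined set of formulas $\Psi_\tau$, and each is
realized over $\Rat$. Since $\Rat$ is dense and has no endpoints, we also have:
\begin{quote}
($*$) If $(\ell,\ell')$ is a pair of labels over any order, and $m$ is a label
over $\Rat$ with $[m]=[\ell]$, then $(\ell,\ell')$ is isomorphic to $(m,m')$
for some label $m'$ over $\Rat$.
\end{quote}

\smallskip\noindent\emph{The sentence $\theta$.}
We define an equation system. It has a variable $x_{\tau,c,\Delta}$ of priority
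$c$ for each type $\tau$, each $c\le2N$ and each $\Delta\in\{\Sigma,\nada\}$.
The index $\Delta$ is the vocabulary that is still being checked in the model;
it becomes empty after a step along an action outside $\Sigma$. If $e$ is an
action or a diamond formula in $\Phi$, put
\[
D(\tau,e,\Delta):=\bigvee\{x_{[\ell'],\col(\ell,\ell'),\Delta}
\mid[\ell]=\tau,\ \ell\link e\ell'\},
\]
where the pair $(\ell,\ell')$ may be over any linear order. The formula
attached to $x_{\tau,c,\Delta}$ is the conjunction of
\begin{enumerate}
\item[(a)] the literals in $\Psi_\tau$ whose proposition is in $\Delta$;
\item[(b)] $[a]D(\tau,a,\Delta)$, for each action $a\in\Delta$;
\item[(c)] $\dia aD(\tau,\gamma,\Delta)$, for each
$\gamma=\dia a\beta\in\Psi_\tau$ with $a\in\Delta$;
\item[(d)] $D(\tau,\gamma,\nada)$, for each $\gamma=\dia a\beta\in\Psi_\tau$
with $a\notin\Delta$.
\end{enumerate}
Empty conjunctions are $\top$ and empty disjunctions are $\bot$. Call
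$x_{\tau,0,\Sigma}$ \emph{initial} if $\phi\in\Psi_\tau$. Let $\theta$ be the
disjunction of the sentences $\theta_x$ of Lemma~\ref{lem.systems}, for all
initial variables $x$. Then $\Voc(\theta)\subseteq\Sigma$, and
$\bbS,s\sat\theta$ iff $\exists$ wins the game of the system from $(x,s)$ for
some initial $x$. A \emph{round} of this game leads from one position with a
variable to the next.

\smallskip\noindent\emph{Proof of 1).}
Let $\bbS,s\sat\phi$, and apply Lemma~\ref{lem.ordinal}. Player $\exists$ keeps
a state $t$ and a label $\ell\in\Lab(t)$ in memory. She ensures that when a
round starts at $(x_{\tau,c,\Delta},s')$,
\[
[\ell]=\tau,\quad\text{and}\quad t=s'\text{ unless }\Delta=\nada.
\]
She begins with $t=s$ and any $\ell\in\Lab(s)$, at the initial variable
$x_{[\ell],0,\Sigma}$.

If $\forall$ picks a conjunct of kind (a), (b) or (c), then $\Delta\neq\nada$
and so $t=s'$. In case (a) she wins by Lemma~\ref{lem.ordinal}(1). In case (b)
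he moves to an $a$-successor $t'$ of $t$, and Lemma~\ref{lem.ordinal}(2) gives
her $\ell'\in\Lab(t')$ with $\ell\link a\ell'$. In cases (c) and (d),
Lemma~\ref{lem.ordinal}(3) gives her an $a$-successor $t'$ of $t$ and
$\ell'\in\Lab(t')$ with $\ell\link\gamma\ell'$; in case (c) she moves to $t'$.
In each of the last three cases she picks the disjunct given by $(\ell,\ell')$
and stores $t'$ and $\ell'$.

This preserves the invariant, and she loses no finite match. The priorities of
an infinite match, after the first, are the colours of a sequence of lists of
ordinals. So she wins by Lemma~\ref{lem.lists}(1).

\smallskip\noindent\emph{Proof of 2).}
Let $g$ be a winning strategy for $\exists$ from $(x,s)$ in $\bbS$, where $x$
is initial. Consider the tree whose nodes are the partial matches from $(x,s)$
that are consistent with $g$ and consist of complete rounds. The children of a
node are its extensions by one round. Let $t$ be the root, and write
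$(x_{\tau_u,c_u,\Delta_u},s_u)$ for the last position of a node $u$.

We choose labels $\ell_u$ over $\Rat$ with $[\ell_u]=\tau_u$, starting with any
such label at the root. A child $v$ of $u$ comes from a conjunct of kind (b),
(c) or (d). We declare it an $a$-child, for the action $a$ of that conjunct.
Its variable is a disjunct of $D(\tau_u,e,\Delta_v)$, where $e$ is the action
or diamond formula of the conjunct. By ($*$) we can choose $\ell_v$ with
\[
\ell_u\link e\ell_v,\qquad[\ell_v]=\tau_v,\qquad\col(\ell_u,\ell_v)=c_v.
\]
This tree is a certificate. Indeed, $\phi\in\Psi_t$ because $x$ is initial.
Each diamond in $\Psi_u$ has a suitable child, because $g$ has an answer to
every conjunct of kind (c) or (d). An infinite branch is a match won by
$\exists$, so its lists form a good sequence.

Define $h(u):=s_u$ for those nodes $u$ that are reached from the root by
passing only to $a$-children with $a\in\Sigma$. These nodes have
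$\Delta_u=\Sigma$. If $h(u)$ is defined and $p\in\Sigma$, let $p$ hold at $u$
iff it holds at $s_u$. In all other cases let $p$ hold at $u$ iff $\Psi_u$
contains an occurrence of the literal $p$. The literals in $\Psi_u$ are then
true at $u$: in the first case because $g$ wins against the conjuncts (a), and
in the second because $\Psi_u$ contains no complementary literals. By
Lemma~\ref{lem.rational} the resulting model $\bbT$ satisfies $\bbT,t\sat\phi$.

It remains to check that the graph of $h$ is a $\Sigma$-bisimulation. The
condition on propositions holds by definition. Let $h(u)$ be defined, and let
$a\in\Sigma$. If $uR_av$, then $v$ is an $a$-child of $u$ or $u$ is an
$\conv a$-child of $v$. Either way $h(v)$ is defined and the round between the
two nodes is of kind (b) or (c), so that $s_uR_as_v$. Conversely, if
$s_uR_as'$, then $\forall$ can pick the conjunct (b) for $a$ and move to $s'$.
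The answer of $g$ gives an $a$-child $v$ of $u$ with $h(v)=s'$.
\end{proof}

\begin{remark}
Every pair of labels is isomorphic to a pair over $\{1,\dots,2N\}$. Hence the
equation system, and with it $\theta$, can be computed from $\phi$ and
$\Sigma$.
\end{remark}

\section{Conclusions and Questions}

The relative order of the ranks at neighbouring states carries enough
information to write down a uniform interpolant. Converse modalities cost
little in this approach: they add one clause to the definition of $\link a$ and
the argument about last visits in Lemma~\ref{lem.rational}.

We end with three questions that our proof does not settle. The first two are
taken from~\cite{KV}.
\begin{enumerate}
\item Does interpolation hold over finite models? The model $\bbT$ that we
build is usually infinite, even when $\bbS$ is finite.
\item Which fragments of the logic have interpolation? Our equation system has
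priorities up to $2N$ whatever the alternation depth of $\phi$, so the
construction does not preserve alternation-freeness.
\item How large must interpolants be? We have made no attempt to minimize the
number of types or the size of $\theta$.
\end{enumerate}

\end{document}
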